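# Structured Stochastic Linear Bandits: Dimension-Free Regret for Every Norm at All but a Few Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic linear bandit on the unit ball of $\mathbb R^p$ when the unknown unit vector $\theta^*$ is structured according to an arbitrary norm. Johnson, Sivakumar and Banerjee gave the regret bound $\widetilde O(\psi w\sqrt{pT})$, where $\psi$ is a norm compatibility constant and $w$ is a Gaussian width. They conjectured that $\sqrt p$ can be replaced by a second width.

We prove the conjecture for every norm and every $\theta^*$, except at a bounded number of dyadic ranges of the horizon. Let $D=\widetilde O(\psi^2w^2)$ be the statistical dimension of the norm at $\theta^*$. Without knowing $D$, our algorithm has regret $O((D+\sqrt{pa_i})\sqrt T)$ in the $i$-th dyadic range. Each $a_i$ is at most $D$, the sum of all the $a_i$ is $O(D\log^2p)$, and only $O(D\log^3p)$ of them are nonzero. Lower bounds show that the term $D\sqrt T$ is optimal up to a constant, and that the size, sum and number of the exceptional terms are optimal up to logarithms.

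## 1 Introduction

In a stochastic linear bandit, a learner picks vectors $x_1,\dots,x_T$ from a decision set $\mathcal X\subset\mathbb R^p$. After each choice it sees the noisy loss $\langle x_t,\theta^*\rangle+\eta_t$. Its regret is the total expected loss in excess of that of the best decision. With no prior information about $\theta^*$, the regret is of order $p\sqrt T$.

Johnson, Sivakumar and Banerjee [15] asked how much is gained when $\theta^*$ is structured according to a general norm $R$. For $\mathcal X$ the unit ball and $\|\theta^*\|_2=1$, their main result (Theorem 11) is

$$R_T\le\widetilde O\big(\psi(E_r)\,w(\Omega_R)\sqrt p\sqrt T\big).\tag{1}$$

The notation is recalled in Section 3. One factor $\sqrt p$ of the unstructured rate has become a geometric quantity. Their open problem is to remove the other, and they conjecture that the statistical dimension allows this.

The remaining factor is the price of searching all $p$ directions for a part of $\theta^*$ that has not yet been seen. For a sparse vector, such searches should be rare, because each successful one uncovers a new coordinate. A general norm has no coordinates, support or rank to uncover. We show that searches are nevertheless rare for every norm. A version of the statistical dimension increases monotonically as the resolution is refined, and its increments pay for all the searches.

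### 1.1 Previous Works

Regret $\widetilde O(p\sqrt T)$ for unstructured parameters was obtained in [10, 24, 1]. Our algorithm alternates between estimation and greedy play, as Rusmevichientong and Tsitsiklis [24] do on the ball.

For general norms, a later version [16] of [15] treats other convex decision sets, with the same rate (1). Li, Barik and Honorio [19] give a framework for general regularizers based on restricted strong convexity. In the setting of [15], we know of no bound for general norms that removes $\sqrt p$, even as $T\to\infty$ with $\theta^*$ fixed.

More is known for particular structures. For $s$-sparse parameters the worst-case rate is $\widetilde\Theta(\sqrt{spT})$ [2, 18]. The rate $\widetilde O(s\sqrt T)$ is available under a different noise model [7] or on the hypercube [17]. Ghosh, Sankararaman and Ramchandran [12] obtain it on the ball, up to an additive term depending on the smallest nonzero coordinate; see also [13]. Dai, Wang and Du [11] obtain $\widetilde O((s^2+s\sqrt p)\sqrt T)$ on the sphere with $s$ unknown. They use $\|\theta^*\|_2=1$ to decide when a search for new coordinates can be skipped, and our acceptance test uses that assumption for the same purpose. For $d\times d$ matrices of rank $k$ with smallest nonzero singular value $\sigma_k$, Huang et al. [14] obtain $\widetilde O(d\sqrt{kT}/\sigma_k)$ by subspace iteration. These improvements over (1) work by recovering a support or a singular subspace.

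Our geometric tools have several sources. The statistical dimension and its role in denoising come from [3, 8, 20]. Pathak and Zhivotovskiy [21] decompose Gaussian widths across scales using metric projections. Counting bad scales with a bounded monotone quantity is the idea behind the quantitative stratification of Cheeger and Naber [9]. Finding a projection of small width through $K$-convexity is a classical method of Banach space theory [22]. Our lower bounds adapt the testing arguments of [4] and [18, Chapter 24].

### 1.2 Overview of Contributions

The main contribution is Theorem 1. It recovers (1) at every horizon and removes $\sqrt p$ outside $\widetilde O(D)$ dyadic ranges. In particular, the conjectured rate holds for all sufficiently large $T$. The algorithm needs the norm but not $\psi(E_r)$, $D$ or any other measure of the level of structure. The theorem also covers arbitrary convex penalties and constraints.

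The proof rests on a structural fact about convex functions. From a rough estimate of $\theta^*$ one can compute a convex set that contains $\theta^*$ and is thin outside a subspace of dimension $O(D)$. The squared widths of the thin parts, taken over the scales where they are not negligible, add up to $\widetilde O(D)$. No restricted eigenvalue condition is used.

Finally, Theorem 2 shows that exceptional ranges cannot be avoided and can occur arbitrarily late. The conjectured rate therefore cannot hold uniformly in $\theta^*$ and $T$.

## 2 Problem Setting

Write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(z,r)$ for the closed Euclidean ball. As in [15], the decision set is $\mathcal X=\mathbb B(0,1)$, the parameter satisfies $\|\theta^*\|=1$, and $T$ is known. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $\ell_t=\langle x_t,\theta^*\rangle+\eta_t$.

For a known $B\ge1$, the noise satisfies

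$$\mathbb E[e^{b\eta_t}\mid\mathcal F_{t-1}]\le e^{b^2B^2/2}\qquad(b\in\mathbb R),$$

where $\mathcal F_{t-1}$ is generated by the past and $x_t$. This includes the bounded martingale noise of [15]. The best decision is $-\theta^*$, so the regret is

$$R_T=\sum_{t=1}^T\big(1+\langle x_t,\theta^*\rangle\big).$$

Playing $-u$ for a unit vector $u$ costs exactly $\|u-\theta^*\|^2/2$.

## 3 Structured Estimation

Let $g\sim N(0,I_p)$, and let $w(A)=\mathbb E\sup_{u\in A}\langle g,u\rangle$ be the Gaussian width of $A$. For a norm $R$ and a constant $\rho>1$, the quantities in (1) are

$$\Omega_R=\{u:R(u)\le1\},\qquad E_r=\{u:R(\theta^*+u)\le R(\theta^*)+R(u)/\rho\},\qquad\psi(E_r)=\sup_{u\in E_r\setminus\{0\}}\frac{R(u)}{\|u\|}.$$

We describe structure by a known closed proper convex function $f:\mathbb R^p\to\mathbb R\cup\{\infty\}$ with $\partial f(\theta^*)\ne\emptyset$. Put

$$\delta=\mathbb E\,\mathrm{dist}^2\big(g,\partial f(\theta^*)\big),\qquad D=\min\{p,\,1+\delta\}.\tag{2}$$

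We call $D$ the statistical dimension of $f$ at $\theta^*$. When $f$ is the indicator of a closed convex set containing $\theta^*$, $\delta$ is the statistical dimension of the tangent cone in the sense of [3].

For a norm, the following standard type of estimate gives a choice of $f$ that needs no information about $\theta^*$.

**Proposition 1** *Let $\phi=\sup_{u\in\Omega_R}\|u\|$, $\lambda=\rho\big(w(\Omega_R)+2\phi\sqrt{\log p}\big)$ and $f=\lambda R$. Then $\delta\le8\lambda^2\psi^2(E_r)+4$. In particular, $D=\widetilde O(\psi^2(E_r)w^2(\Omega_R))$.*

**Proof:** Write $\psi=\psi(E_r)$, let $R^*$ be the dual norm, and let $R'$ be the directional derivative. For any $y$,

$$\mathrm{dist}(y,\partial f(\theta^*))=\max_{\|u\|\le1}\{\langle y,u\rangle-\lambda R'(\theta^*;u)\}.$$

Suppose that $R^*(y)\le\lambda/\rho$ and that the maximum is positive and attained at $u$. Then $R'(\theta^*;u)<R(u)/\rho$, so a small positive multiple of $u$ lies in $E_r$. Hence $R(u)\le\psi$, and the distance is at most $2\lambda\psi$.

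Applying this to $y=g$ or to $y=0$ gives

$$\mathrm{dist}(g,\partial f(\theta^*))\le2\lambda\psi+\|g\|\,\mathbf 1\{R^*(g)>\lambda/\rho\}.$$

The function $R^*$ is $\phi$-Lipschitz with mean $w(\Omega_R)$, so the event has probability at most $p^{-2}$ by Fact 1 in the appendix. Cauchy–Schwarz and $\mathbb E\|g\|^4\le3p^2$ give the bound on $\delta$. The last claim follows from $1/\psi\le\phi\le\sqrt{\pi/2}\,w(\Omega_R)$. ∎

## 4 Algorithm

The algorithm works in stages, and each stage halves the estimation error. Within a stage it doubles a budget until an estimate passes a test.

### 4.1 Algorithm

Fix a failure probability $\gamma\in(0,1)$, and set

$$L=\log(5/\gamma),\qquad\sigma=B\sqrt L,\qquad\tau=T/\sigma^2,\qquad\Lambda=\log(ep),\qquad J=\max\{0,\lceil\log_{16}\tau\rceil\}.$$

We use three universal constants: $C_1\ge2$ from Lemma 4, $c_0=1/(300C_1)$, and a sufficiently large $C_0\ge1$. Euclidean projection onto $A$ is denoted by $\Pi_A$.

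**Algorithm 1** Structured bandit with verified refinement (halt after $T$ rounds)

1. Set $\hat\theta_0=0$.
2. In stage $j=0,1,\dots,J$, set $\epsilon=2^{-j}$ and $m_j=J-j+1$.
3. For each budget $m=m_j,2m_j,4m_j,\dots$, set $q=\max\{1,m^2/p\}$. Run the following *trial* once with $h=c_0\sqrt q/\Lambda$ and once with $h=c_0\sqrt q$.
   - Compute $u=\mathrm{Refine}(\hat\theta_j,\epsilon,m,h)$.
   - Play $-u$ for $N_3=\lceil C_0\sigma^2m^2/\epsilon^4\rceil$ rounds.
   - If the average of these losses is at most $-1+\epsilon^2/16$, *accept*: set $\hat\theta_{j+1}=u$ and start stage $j+1$.

**Algorithm 2** $\mathrm{Refine}(\hat\theta,\epsilon,m,h)$

1. Form the cap $S=S(\hat\theta,\epsilon,h)$ defined below.
2. If $m\ge p$, let $V=\mathbb R^p$. Otherwise let $V=V(S,\nu,m)$, defined below, with $\nu=6\epsilon h\sqrt{C_1/m}$. Let $P$ be the orthogonal projector onto $V^\perp$.
3. Play each vector of an orthonormal basis of $V$ for $N_1=\lceil C_0\sigma^2m/\epsilon^2\rceil$ rounds. Let $y_1\in V$ have the average losses as its coordinates.
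4. If $\sqrt p\le m<p$, do the same in $V^\perp$ with $N_2=\lceil C_0\sigma^2q/\epsilon^2\rceil$ rounds per vector, obtaining $y_2$. Otherwise set $y_2=0$.
5. Let $z=\Pi_{\mathbb B(\hat\theta,\epsilon)}(y_1+\Pi_{PS}\,y_2)$. Return $z/\|z\|$, or any unit vector if $z=0$.

In stage $J$ we have $N_3\ge T$, so the algorithm does not run out of stages.

#### 4.1.1 Estimation Rounds

*The cap.* Let $f^*$ be the convex conjugate of $f$, and let $r=\epsilon/h$. Define

$$n(g)=\operatorname*{argmin}_n\Big\{\|g-n\|^2+\tfrac2r\big(f^*(n)-\langle n,\hat\theta\rangle\big)\Big\},$$

$$G(z,n)=f(z)-\langle n,z\rangle+\sup_{u\in\mathbb B(\hat\theta,\epsilon)}\{\langle n,u\rangle-f(u)\}.$$

The vector $n(g)$ is a random subgradient of $f$, and $G(z,n)$ measures how far $n$ is from being a subgradient at $z$. The cap is

$$S(\hat\theta,\epsilon,h)=\{z\in\mathbb B(\hat\theta,\epsilon)\cap\operatorname{dom}f:\ \mathbb E\,G(z,n(g))\le3\epsilon h\}.\tag{3}$$

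As a function of $z$, the expectation is $f$ plus an affine function. Hence $S$ is compact and convex. If it is empty, we replace it by $\{\hat\theta\}$.

*The subspace.* Let $U=S-S$ and $\|y\|_U=\max_{u\in U}\langle y,u\rangle$. Let $v(g)$ be the minimizer of $\|g-v\|_U+\nu\|v\|$ of least Euclidean norm, and let $M=\mathbb E[v(g)g^\top]$. Then $V(S,\nu,m)$ is the span of $m$ orthonormal eigenvectors of $(I-M)(I-M)^\top$ with the smallest eigenvalues.

Both objects are defined through convex programs and Gaussian expectations, and computing them uses no rounds. We treat these computations as exact and make no claim about running time.

#### 4.1.2 Exploitation Rounds

The mean loss of $-u$ is $-1+\|u-\theta^*\|^2/2$. Exploiting an estimate therefore also measures its error. This lets the algorithm try small budgets first and search $V^\perp$ only when they fail.

### 4.2 Regret Upper Bounds

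**Theorem 1** *There is a universal constant $C$ with the following property. For every $f$ and $\theta^*$ as above, there is a sequence $(a_i)_{i\in\mathbb Z}$, depending only on $f$ and $\theta^*$, with*

$$0\le a_i\le D,\qquad\sum_ia_i\le CD\Lambda^2,\qquad\#\{i:a_i\ne0\}\le C\min\Big\{D\Lambda^3,\ \frac{p\Lambda^2}{D}\Big\},$$

*such that for every $T$ and $\gamma$, with probability at least $1-\gamma$, Algorithm 1 satisfies*

$$R_T\le C\sigma\big(D+\sqrt{p\,a_i}\big)\sqrt T,\qquad i=\lfloor\log_2(T/\sigma^2)\rfloor.$$

Since $a_i\le D\le p$, the regret is $O(\sigma\sqrt{pDT})$ at every horizon. Proposition 1 translates the theorem into the notation of [15].

**Corollary 1 (Any norm)** *Take $f=\lambda R$ as in Proposition 1. With high probability, Algorithm 1 satisfies (1) for every $T$. Outside $\widetilde O(\psi^2(E_r)w^2(\Omega_R))$ dyadic ranges of $T/\sigma^2$, and hence for all sufficiently large $T$, it satisfies*

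$$R_T\le\widetilde O\big(\psi^2(E_r)\,w^2(\Omega_R)\sqrt T\big).$$

Bound (1) amounts to charging $a_i\approx\psi^2w^2$ in every range. Theorem 1 charges that amount once, up to logarithms, over all ranges together.

### 4.3 Regret Lower Bounds

**Theorem 2** *Let the noise be i.i.d. $N(0,1)$. Consider any algorithm, possibly randomized and dependent on the horizon.*

*(a) Let $a,k\ge1$ be integers with $s=ak+1\le p/2$, and let $T_1,\dots,T_k\ge s^2p$. There is an $s$-sparse unit vector $\theta^*$ such that, for at least $k/13$ indices $l$,*

$$\mathbb P\big(R_{T_l}\ge\sqrt{apT_l}/256\big)\ge1/14.$$

*(b) Let $k$ be an integer with $1\le k\le p/2$. There is a norm $f$, not depending on the algorithm, and a unit vector $\theta^*$ with $D\le5k$ such that*

$$\limsup_{T\to\infty}\mathbb P\big(R_T\ge k\sqrt T/128\big)\ge1/7.$$

Part (b) shows that $D\sqrt T$ cannot be improved as a function of $D$, even asymptotically.

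In part (a), the $L_1$ norm has $D=O(s\log p)$. Suppose $s\log p$ is a small multiple of $\sqrt p$ or less, and place the $T_l$ in distinct dyadic ranges. Then $k=1$ forces one $a_i$ of order $s$, while $a=1$ forces order $s$ nonzero terms. So the bounds $D$, $D\Lambda^2$ and $D\Lambda^3$ in Theorem 1 are each tight up to logarithms.

## 5 Analysis

Section 5.2 assigns a number $h_j$ to each scale and bounds $\sum_jh_j^2$. Section 5.3 shows that $h_j$ controls the width of the cap outside the subspace. Sections 5.4 and 5.5 turn this into estimation and regret bounds. Section 5.6 proves Theorem 2.

### 5.1 Assumptions and Notation

The assumptions are those of Sections 2 and 3. Unnumbered constants $C$ and $c$ are positive and universal, and may change from line to line. Facts 1–4 are stated in the appendix. The Fenchel gap at $\theta^*$ is

$$Y(n)=f(\theta^*)+f^*(n)-\langle n,\theta^*\rangle.$$

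It is closed, convex and nonnegative, and it vanishes exactly on $\partial f(\theta^*)$.

### 5.2 Bound on the Sum over Scales

For $r>0$, define the statistical dimension at resolution $r$ by

$$\delta(r)=\mathbb E\min_n\Big\{\|g-n\|^2+\tfrac2rY(n)\Big\}.$$

Let $n_r(g)$ be the minimizer, and put $\bar Y(r)=\mathbb E\,Y(n_r(g))$. The function $\delta(r)$ is nonincreasing. Restricting the minimum to $\partial f(\theta^*)$ shows that

$$\mathbb E\|g-n_r(g)\|^2\le\delta(r)\le\delta.\tag{4}$$

Using $n_r(g)$ as a candidate in the definition of $\delta(2r)$ gives

$$\bar Y(r)\le r\big(\delta(r)-\delta(2r)\big).\tag{5}$$

Adding the optimality inequalities for $n_r$ and $n_{r'}$ gives $(1/r-1/r')(Y(n_r)-Y(n_{r'}))\le0$. Thus $\bar Y$ is nondecreasing.

Call $h>0$ *admissible at scale $j$* if $\bar Y(2^{-j}/h)\le2^{-j}h$. Let $h_j$ be the infimum of the admissible values. By monotonicity, every $h>h_j$ is admissible. By (5), $h_j\le\sqrt\delta$.

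**Lemma 1** $\sum_{j\ge0}h_j^2\le6\delta$.

**Proof:** For $i\in\mathbb Z$, let $d_i=\delta(2^{-i})-\delta(2^{-i+1})\ge0$. These increments sum to at most $\delta$.

For each $j$ with $h_j>0$, choose the integer $k_j$ with $h_j/2\le2^{k_j}<h_j$. The value $2^{k_j}$ is not admissible, so by (5),

$$2^{-j+k_j}<\bar Y(2^{-j-k_j})\le2^{-j-k_j}d_{j+k_j}.$$

That is, $4^{k_j}<d_{j+k_j}$. The pair $(j+k_j,k_j)$ determines $j$. Therefore

$$\sum_jh_j^2\le4\sum_{i\in\mathbb Z}\ \sum_{k\in\mathbb Z:\,4^k<d_i}4^k\le\frac{16}3\sum_id_i\le6\delta.\qquad∎$$

### 5.3 Bound on the Width of the Cap

#### 5.3.1 Local Widths

**Lemma 2** *Let $\epsilon=2^{-j}$, $\|\hat\theta-\theta^*\|\le\epsilon$ and $h>h_j$. Then $S=S(\hat\theta,\epsilon,h)$ contains $\theta^*$. Moreover, for every $z_0\in S$ and $\nu>0$,*

$$w\big(S\cap\mathbb B(z_0,\nu)\big)\le3\epsilon h+\nu(\sqrt\delta+h).$$

**Proof:** Let $r=\epsilon/h$. Completing the square shows that $n(g)=n_r\big(g+(\hat\theta-\theta^*)/r\big)$. The map $n_r$ is a proximal map and hence 1-Lipschitz, so

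$$\|n(g)-n_r(g)\|\le h.\tag{6}$$

The function $G(\theta^*,\cdot)$ is $2\epsilon$-Lipschitz and is at most $Y$. Hence

$$\mathbb E\,G(\theta^*,n(g))\le\bar Y(r)+2\epsilon h\le3\epsilon h,$$

and $\theta^*\in S$.

Now write $n=n(g)$, $\bar n=\mathbb En$ and $H(z)=\mathbb E\,G(z,n)$. For $z\in S$ we have $G(z,n)\ge0$ and $H(z)\le3\epsilon h$. Thus

$$\langle n-\bar n,z-z_0\rangle=G(z_0,n)-H(z_0)-G(z,n)+H(z)\le G(z_0,n)-H(z_0)+3\epsilon h.$$

The right side does not depend on $z$, and its mean is $3\epsilon h$.

The remainder $g-(n-\bar n)$ is the vector $g-n$ minus its mean. By (4) and (6), its expected length is at most $\sqrt\delta+h$. Its contribution to the width is therefore at most $\nu(\sqrt\delta+h)$. ∎

#### 5.3.2 Passing to the Difference Body

The cap need not be symmetric, whereas the $K$-convexity inequality needs a symmetric body. The next lemma transfers the local bound to $S-S$. Its midpoint count is in the spirit of Rogers and Shephard [23].

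**Lemma 3** *Let $S$ be nonempty, compact and convex, and let $k\ge1$. Suppose that $w(S\cap\mathbb B(z,\nu))\le\nu\sqrt k$ for all $z\in S$. Then $w\big((S-S)\cap\mathbb B(0,\nu)\big)\le C\nu\sqrt k$.*

**Proof:** By convexity, $w(S\cap\mathbb B(z,t\nu))\le t\nu\sqrt k$ for $t\ge1$ and $z\in S$. Let $\mathcal N$ and $\mathcal N'$ be maximal subsets of $S$ with pairwise distances greater than $\nu$ and $4\nu$, respectively. The balls of radius $4\nu$ around $\mathcal N'$ cover $\mathcal N$, so Fact 2 gives $|\mathcal N|\le e^{Ck}|\mathcal N'|$.

Define

$$W(g)=\max_{\substack{z,z'\in S\\\|z-z'\|\le\nu}}\langle g,z-z'\rangle,\qquad W_{z_0}(g)=\max_{u,u'\in S\cap\mathbb B(z_0,2\nu)}\langle g,u-u'\rangle\quad(z_0\in\mathcal N).$$

Each $W_{z_0}$ is $4\nu$-Lipschitz and has mean at most $4\nu\sqrt k$.

Fix $g$ and a pair $z,z'$ attaining $W(g)$. For each $y\in\mathcal N'$, choose $z_0(y)\in\mathcal N$ within distance $\nu$ of $(z+y)/2$. These midpoints are more than $2\nu$ apart, so the points $z_0(y)$ are distinct. Both $(z+y)/2$ and $(z'+y)/2$ lie in $S\cap\mathbb B(z_0(y),2\nu)$, so $W_{z_0(y)}(g)\ge W(g)/2$. Hence, for $t>0$,

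$$|\mathcal N'|\,e^{tW(g)/2}\le\sum_{z_0\in\mathcal N}e^{tW_{z_0}(g)}.$$

Take expectations, and apply Jensen's inequality on the left and Fact 1 on the right. This gives

$$\tfrac t2\,\mathbb EW\le Ck+4t\nu\sqrt k+8t^2\nu^2.$$

Choose $t=\sqrt k/\nu$. ∎

#### 5.3.3 Removing a Subspace

**Lemma 4** *There is a universal $C_1\ge2$ such that the following holds. Let $S,\nu,k$ be as in Lemma 3, let $m$ be an integer with $C_1k\le m<p$, and let $P$ project onto $V(S,\nu,m)^\perp$. Then*

$$w(PS)\le C_1\Lambda\nu\sqrt k.$$

**Proof:** Let $U$, $v$ and $M$ be as in Section 4.1.1. Since $U$ is compact and convex, the minimax theorem gives

$$\|g-v(g)\|_U+\nu\|v(g)\|=\max_{u\in U}\inf_v\{\langle g-v,u\rangle+\nu\|v\|\}=W(g).$$

By Lemma 3 and Fact 1, $\mathbb EW^2\le C_2\nu^2k$ for a universal $C_2$. Therefore

$$\mathbb E\|g-v(g)\|_U^2\le C_2\nu^2k,\qquad\|M\|_F^2\le\mathbb E\|v(g)\|^2\le C_2k,$$

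where the bound on $\|M\|_F$ is Bessel's inequality. Since $\mathbb E[(g-v(g))g^\top]=I-M$, Fact 3 yields

$$\mathbb E\|(I-M)g\|_U\le C\Lambda\nu\sqrt k.$$

Let $e$ be a unit eigenvector of $(I-M)(I-M)^\top$ with eigenvalue below $1/4$. Then $\|M^\top e\|>1/2$. An orthonormal eigenbasis therefore contains at most $4C_2k$ such vectors. If $C_1\ge4C_2$, it follows that $(I-M)(I-M)^\top\succeq P/4$.

Thus $(I-M)g$ has the law of $Pg/2$ plus an independent centered Gaussian vector. By Jensen's inequality,

$$w(PS)\le w(PU)=\mathbb E\|Pg\|_U\le2\,\mathbb E\|(I-M)g\|_U.$$

The claim follows for $C_1$ large enough. ∎

### 5.4 Estimation Error Bound with High Probability

If $D<p$, let $b_j=\Lambda^2h_j^2\,\mathbf 1\{h_j\ge c_0/\Lambda\}$. If $D=p$, let $b_j=0$. By Lemma 1,

$$\sum_jb_j\le6D\Lambda^2,\qquad\#\{j:b_j>0\}\le6D\Lambda^2/c_0^2.\tag{7}$$

Define the sufficient budget

$$\mu_j=\min\Big\{\frac{\sqrt{pD}}{c_0},\ \ 16C_1D+\frac{2\sqrt{pb_j}}{c_0}\Big\}.\tag{8}$$

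Call a trial *adequate* if $m\ge p$, or if $\theta^*\in S$ and $w(PS)\le\epsilon\sqrt q/50$.

**Lemma 5** *If $\|\hat\theta_j-\theta^*\|\le2^{-j}$ and $m\ge\mu_j$, then at least one of the two trials with budget $m$ in stage $j$ is adequate.*

**Proof:** We may assume $m<p$. Then $D<p$, so $\delta<D$. Also $q\le m$.

*Case 1: $m\ge\sqrt{pD}/c_0$.* The trial with $h=c_0\sqrt q$ has $h\ge\sqrt D>\sqrt\delta\ge h_j$. Lemma 2, with radius $2\epsilon$, gives $\theta^*\in S$ and

$$w(PS)\le w(S)\le7\epsilon h\le\epsilon\sqrt q/50.$$

*Case 2: $m\ge16C_1D+2\sqrt{pb_j}/c_0$.* Consider the trial with $h=c_0\sqrt q/\Lambda$. If $b_j=0$, then $h\ge c_0/\Lambda>h_j$. Otherwise $h\ge c_0m/(\Lambda\sqrt p)\ge2h_j>h_j$. So Lemma 2 applies, and $\theta^*\in S$.

Put $k=m/C_1\ge16$. Both $\delta$ and $h^2$ are at most $k/16$. The radius $\nu$ used by the algorithm satisfies $3\epsilon h=\nu\sqrt k/2$. Lemma 2 therefore gives $w(S\cap\mathbb B(z_0,\nu))\le\nu\sqrt k$ for all $z_0\in S$. By Lemma 4,

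$$w(PS)\le6C_1\Lambda\epsilon h=\epsilon\sqrt q/50.\qquad∎$$

Next we control the noise. Condition on the history at the start of a block of rounds that fits within the horizon. The error $\xi$ of a vector of averages with $N$ rounds per coordinate satisfies

$$\mathbb Ee^{\langle u,\xi\rangle}\le e^{B^2\|u\|^2/(2N)}\qquad(u\in\mathbb R^p).$$

For $C_0$ large enough, this gives three estimates.

**(E1)** $\|y_1-(I-P)\theta^*\|\le\epsilon/16$, except with probability $e^{-2Lm}$. To see this, apply Fact 4 to the unit ball of $V$, whose width is at most $\sqrt m$, with $t=2Lm$.

**(E2)** The average loss in the test is within $\epsilon^2/32$ of its mean, except with probability $e^{-2Lm}$. This is the scalar sub-Gaussian tail bound.

**(E3)** In an adequate trial with $\sqrt p\le m<p$, we have $\|\Pi_{PS}y_2-P\theta^*\|\le\epsilon/16$, except with probability $e^{-2Lq}$. Indeed, let $\Delta=\Pi_{PS}y_2-P\theta^*$ and $\xi=y_2-P\theta^*$. Since $P\theta^*\in PS$, the projection inequality and Fact 4 give

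$$\|\Delta\|^2\le\langle\xi,\Delta\rangle\le\frac{C\epsilon}{\sqrt{C_0Lq}}\Big(\frac{\epsilon\sqrt q}{50}+2\epsilon\sqrt{2Lq}\Big)\le\frac{\epsilon^2}{256}.$$

In all other adequate trials, the conclusion of (E3) holds surely. If $m\ge p$, then $P=0$. If $m<\sqrt p$, then $q=1$, and Fact 2 gives $\operatorname{diam}(PS)\le\sqrt{2\pi}\,\epsilon/50<\epsilon/16$. This is why no measurement of $V^\perp$ is needed at small budgets.

Let $\mathcal E$ be the event that (E1) and (E2) never fail. A given integer $m$ is a budget in at most $m$ stages, because it must be at least $m_j=J-j+1$. Hence

$$\mathbb P(\mathcal E^c)\le4\sum_{m\ge1}me^{-2Lm}\le6e^{-2L}\le\gamma/2.\tag{9}$$

**Lemma 6** *On $\mathcal E$, the following hold in every stage $j$ that is reached.*

1. *$\|\hat\theta_j-\theta^*\|\le2^{-j}$.*
2. *A completed adequate trial accepts, unless (E3) fails.*
3. *A trial with budget $m$ incurs regret at most $24C_0\sigma^2m^24^j$.*

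**Proof:** The first claim holds for $j=0$. By (E2), an accepted $u$ satisfies $\|u-\theta^*\|^2/2\le3\epsilon^2/32$, so $\|u-\theta^*\|\le\epsilon/2$. This proves the first claim by induction.

Normalization at most doubles the error: $\|u-\theta^*\|\le2\|z-\theta^*\|$. In an adequate trial, (E1) and (E3) give $\|z-\theta^*\|\le\epsilon/8$, since $\theta^*\in\mathbb B(\hat\theta_j,\epsilon)$. Then $\|u-\theta^*\|^2/2\le\epsilon^2/32$, and the test accepts by (E2).

A trial has at most $4C_0\sigma^2m^2/\epsilon^2$ estimation rounds, each costing at most 2. It has at most $2C_0\sigma^2m^2/\epsilon^4$ exploitation rounds. Since $\|z-\theta^*\|\le2\epsilon$, each of these costs at most $8\epsilon^2$. ∎

### 5.5 Regret Analysis

#### 5.5.1 Regret at One Horizon

Define

$$Z(\tau)=\sum_{j\ge0}\min\{pb_j4^j,\ \tau4^{-j}\}.$$

**Lemma 7** *With probability at least $1-\gamma$,*

$$R_T\le C\sigma^2\min\big\{\sqrt{pD\tau},\ D\sqrt\tau+Z(\tau)\big\}.$$

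**Proof:** If $\tau\le1$, then $R_T\le2T\le2\sigma^2\sqrt\tau$. So assume $\tau>1$, in which case $4^J\le4\sqrt\tau$.

Let $X_j$ be the largest $q$ at which (E3) fails in stage $j$, with $X_j=0$ if it never fails. The relevant values of $q$ are at least 1, grow by factors of 4, and are each used at most twice. Thus

$$\mathbb Ee^{LX_j}\le1+2\sum_{i\ge0}e^{-L4^i}\le2.\tag{10}$$

Work on $\mathcal E$, and let $\bar m_j$ be the largest budget started in stage $j$. We bound it in two ways.

First, let $m$ be the smallest term of $m_j,2m_j,\dots$ that is at least $\mu_j$. Then $m\le2\max\{m_j,\mu_j\}$. If $m^2<p$, Lemmas 5 and 6 show that $\bar m_j\le m$. Otherwise, the stage goes no further than the first budget $m'\ge m$ with $m'^2>pX_j$. This budget satisfies $m'^2\le\max\{m^2,4pX_j\}\le4m^2(1+X_j)$. In both cases,

$$\bar m_j^2\le16(m_j^2+\mu_j^2)(1+X_j).$$

Second, if $\bar m_j>m_j$, then a test with budget $\bar m_j/2$ was completed within $T$ rounds. Hence $\bar m_j^24^j\le4\tau4^{-j}$.

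Budgets grow geometrically, so by Lemma 6 the regret of stage $j$ is at most $C\sigma^2\bar m_j^24^j$. Combining the two bounds gives

$$R_T\le C\sigma^2\sum_{j=0}^J(1+X_j)\pi_j,\qquad\pi_j=m_j^24^j+\min\{\mu_j^24^j,\tau4^{-j}\}.$$

The weights $\pi_j$ are deterministic. Let $\bar X=\sum_j\pi_jX_j/\sum_j\pi_j$. By (10) and convexity, $\mathbb Ee^{L\bar X}\le2$. So $\bar X\le1$ except with probability $2e^{-L}\le\gamma/2$. Together with (9), this gives $R_T\le C\sigma^2\sum_j\pi_j$ with probability at least $1-\gamma$.

Finally, summing geometric series gives

$$\sum_{j\le J}m_j^24^j\le C4^J\le C\sqrt\tau,\qquad\sum_j\min\{\mu^24^j,\tau4^{-j}\}\le C\mu\sqrt\tau\quad(\mu>0).$$

The first entry of (8) now gives the bound $\sqrt{pD\tau}$. The second gives $\mu_j^2\le C(D^2+pb_j)$, and hence the bound $D\sqrt\tau+Z(\tau)$. ∎

#### 5.5.2 Summing over Horizons

**Lemma 8** *Let $\zeta_i=2^{-i/2}Z(2^i)$ for $i\in\mathbb Z$. Then $\sum_i\zeta_i^2\le CpD\Lambda^2$ and $\#\{i:\zeta_i>D\}\le CD\Lambda^3$.*

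**Proof:** Consider only indices $j$ with $b_j>0$. Put $\tau_j=pb_j16^j$ and $\chi(t)=\min\{t,1/t\}^{1/2}$. Then

$$\zeta_i=\sum_j\sqrt{pb_j}\,\chi(2^i/\tau_j).\tag{11}$$

The product $\chi(2^i/\tau_j)\chi(2^i/\tau_k)$ is at most $\chi(\tau_j/\tau_k)$, and also at most $\chi(2^i/\tau_j)$. Bound it by the geometric mean of these two quantities and sum over $i$. The result is at most $C(\tau_j/\tau_k)^{1/4}$. Therefore

$$\sum_i\zeta_i^2\le Cp\sum_{j\le k}b_j^{3/4}b_k^{1/4}2^{j-k}\le Cp\sum_{j\le k}(b_j+b_k)2^{j-k}\le Cp\sum_jb_j.$$

The first claim follows from (7).

By (7), the sum (11) has at most $CD\Lambda^2$ terms, with coefficients at most $C\Lambda\sqrt{pD}$. If $\zeta_i>D$, some $j$ must therefore satisfy $\chi(2^i/\tau_j)\ge c/(p\Lambda^3)$. For each $j$, this holds for at most $C\Lambda$ integers $i$. ∎

**Proof of Theorem 1:** Set

$$a_i=\min\{D,\ \zeta_i^2/p\}\,\mathbf 1\{\zeta_i>D\}.$$

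Lemma 8 gives the bound on $\sum_ia_i$ and the count $CD\Lambda^3$. The other count follows from $\#\{i:\zeta_i>D\}\le\sum_i\zeta_i^2/D^2$.

If $2^i\le\tau<2^{i+1}$, then $Z(\tau)\le2Z(2^i)\le2\zeta_i\sqrt\tau$. Also,

$$\min\{\sqrt{pD},\ D+2\zeta_i\}\le3D+2\sqrt{pa_i}.$$

Since $\sigma^2\sqrt\tau=\sigma\sqrt T$, Lemma 7 completes the proof. ∎

#### 5.5.3 Particular Structures

Under a second-order condition at $\theta^*$, the exceptional terms are bounded by one additive term that does not depend on $T$.

**Corollary 2** *Suppose that $f$ is finite and that, for some $\kappa>0$,*

$$f(\theta^*+u)\le f(\theta^*)+f'(\theta^*;u)+\tfrac\kappa2\|u\|^2\qquad\text{for all }u.\tag{12}$$

*Then for every $T$, with probability at least $1-\gamma$,*

$$R_T\le C\sigma D\sqrt T+C\sigma^2p\kappa^2D^2\Lambda^6.$$

**Proof:** If $D=p$, then $Z=0$, so assume $D<p$. Taking conjugates in (12) gives $Y(n)\ge\mathrm{dist}^2(n,\partial f(\theta^*))/(2\kappa)$. Hence $\delta(r)\ge\delta/(1+\kappa r)$, and (5) gives $\bar Y(r)\le2\kappa Dr^2$.

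It follows that $h_j^3\le2\kappa D2^{-j}$. In particular, $b_j>0$ requires $2^j\le C\kappa D\Lambda^3$. Summing over these $j$,

$$Z(\tau)\le p\Lambda^2\sum_j(2\kappa D)^{2/3}2^{4j/3}\le Cp\kappa^2D^2\Lambda^6.$$

Now apply Lemma 7. ∎

The algorithm does not need to know $\kappa$. In the first three examples below, $f=\lambda R$, and the values of $\psi(E_r)$ and $w(\Omega_R)$ are taken from [5, 16].

*Polyhedral norms.* Every polyhedral norm satisfies (12) for some finite $\kappa$, because it is Lipschitz and agrees with its first-order expansion near $\theta^*$. This includes the fused Lasso and ordered weighted $L_1$ norms.

*Sums of Euclidean norms.* Let $R(\theta)=\sum_l\|A_l\theta\|$, which allows overlapping groups. For $y\ne0$,

$$\|y+u\|\le\|y\|+\frac{\langle y,u\rangle}{\|y\|}+\frac{\|u\|^2}{2\|y\|}.$$

So (12) holds with $\kappa=\lambda\|\sum_lA_l^\top A_l\|_{\rm op}/\beta$, where $\beta$ is the smallest nonzero $\|A_l\theta^*\|$. For disjoint groups of size at most $d$, of which $s$ are active, the leading term is $O(\sigma s(d+\log p)\sqrt T)$. Bound (1) gives $\widetilde O(\sqrt{sdpT})$.

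*Low rank.* Let $R$ be the nuclear norm, and let $\theta^*$ be a $d\times d$ matrix of rank $k$, so that $D=O(kd)$. In its singular bases, $\theta^*=\mathrm{diag}(\Sigma,0)$. Split a perturbation $u$ into corresponding blocks, with first block column $u_1$, and put

$$F_1=\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix}+u_1\Sigma^{-1/2},\qquad F_2=\big(\Sigma^{1/2},\ \Sigma^{-1/2}u_{12}\big).$$

Then $\theta^*+u=F_1F_2-(0,\ u_1\Sigma^{-1}u_{12})+\mathrm{diag}(0,u_{22})$. Using $R(F_1F_2)\le(\|F_1\|_F^2+\|F_2\|_F^2)/2$, we obtain

$$R(\theta^*+u)\le R(\theta^*)+\operatorname{tr}u_{11}+R(u_{22})+\|u\|_F^2/\sigma_k.$$

This is (12) with $\kappa=2\lambda/\sigma_k$. The leading term is $O(\sigma kd\sqrt T)$. It does not depend on $\sigma_k$, in contrast to the bound of [14], although that bound can be smaller at short horizons.

*Monotone parameters.* Let $f$ be the indicator of the cone of nondecreasing vectors, and let $\theta^*$ have $k$ constant pieces. Then $\delta\le k\log(ep/k)$ [3, 6]. Theorem 1 applies directly and gives regret $O(\sigma k\log(ep/k)\sqrt T)$ outside $O(k\Lambda^4)$ dyadic ranges.

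### 5.6 Proof of the Lower Bounds

**Lemma 9** *Let the noise be i.i.d. $N(0,1)$. Let $e_{b,i}$, for $1\le b\le a$ and $1\le i\le N$, be orthonormal vectors orthogonal to $\theta_0$. Put $\alpha=(N/(16T))^{1/4}$, and suppose that $\|\theta_0\|^2+a\alpha^2=1$. Let $\theta^*=\theta_0+\alpha\sum_b\omega_b$, where the $\omega_b$ are independent and uniform on $\{\pm e_{b,i}:i\le N\}$. Then every algorithm satisfies*

$$\mathbb P\big(R_T\ge a\sqrt{NT}/128\big)\ge1/7.$$

**Proof:** Let $x_t^b$ be the projection of $x_t$ onto the span of block $b$. For $x\in\mathcal X$ we have $1+\langle x,\theta^*\rangle\ge\|x+\theta^*\|^2/2$. Hence

$$R_T\ge\frac12\sum_b\sum_t\|x_t^b+\alpha\omega_b\|^2.$$

Fix $b$ and condition on the other blocks. For each of the $2N$ possible values $\omega$ of $\omega_b$, let

$$A_\omega=\Big\{\sum_t\|x_t^b+\alpha\omega\|^2<T\alpha^2/2\Big\}.$$

By the triangle inequality, these events are disjoint, and each implies $\sum_t\|x_t^b\|^2\le4T\alpha^2$.

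Stop the experiment, before the loss is revealed, in the first round in which the running sum of $\|x_t^b\|^2$ exceeds $4T\alpha^2$. Each $A_\omega$ is an event of the stopped experiment. Let $Q_\omega$ be the law of that experiment, and let $Q_0$ be its law when $\omega_b$ is replaced by 0. The chain rule gives

$$\frac1{2N}\sum_\omega\mathrm{KL}(Q_0\|Q_\omega)\le\frac{\alpha^2}{2N}\cdot4T\alpha^2=\frac18.$$

By Pinsker's inequality, the average of $Q_\omega(A_\omega)$ is at most $1/(2N)+1/4\le3/4$.

Thus the fraction $F$ of blocks for which $A_{\omega_b}$ fails has mean at least $1/4$. Since $F\le1$, we get $\mathbb P(F\ge1/8)\ge1/7$. Finally, $R_T\ge FaT\alpha^2/4=Fa\sqrt{NT}/16$. ∎

**Proof of Theorem 2(a):** Let $N=\lfloor p/(2a)\rfloor\ge p/(4a)$ and $\alpha_l=(N/(16T_l))^{1/4}$. Choose disjoint sets $I_1,\dots,I_k\subset\{2,\dots,p\}$ of size $a$ uniformly at random. Give the coordinates in $I_l$ magnitude $\alpha_l$ and independent random signs. Since $a\sum_l\alpha_l^2\le1/4$, a deterministic first coordinate makes the norm equal to 1. Set all other coordinates to zero.

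Fix $l$ and condition on the other sets and their signs. At least $p/2$ coordinates remain available for $I_l$. We can generate $I_l$ by drawing $a$ disjoint blocks of size $N$ uniformly from these, and then one uniform coordinate from each block. Lemma 9, applied given the blocks, shows that $R_{T_l}\ge\sqrt{apT_l}/256$ with probability at least $1/7$.

The prior is the same for every $l$. So for some fixed $\theta^*$, the average of these probabilities over $l$ is at least $1/7$. At least a fraction $1/13$ of them are then at least $1/14$. ∎

**Proof of Theorem 2(b):** Write $\theta=(\theta',\theta'')\in\mathbb R^{2k}\times\mathbb R^{p-2k}$, and let $f(\theta)=\|\theta'\|+\sqrt p\,\|\theta''\|$. At a unit vector with $\theta''=0$, Fact 1 gives

$$\delta=\mathbb E\|g'-\theta'\|^2+\mathbb E(\|g''\|-\sqrt p)_+^2\le2k+2.$$

Hence $D\le5k$.

Draw $\theta'=k^{-1/2}(\cos\vartheta_b,\sin\vartheta_b)_{b\le k}$ with independent uniform angles. For $T\ge k^2$, let $\alpha=(16T)^{-1/4}$, and choose $\beta$ with $\sin\beta=\alpha\sqrt k$. We may write $\vartheta_b=\vartheta_b^0\pm\beta$, with independent uniform angles $\vartheta_b^0$ and independent signs. Given $\vartheta^0$, this is the prior of Lemma 9 with $a=k$ and $N=1$, where $e_{b,1}$ is the unit tangent to the $b$-th circle at $\vartheta_b^0$.

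So $\mathbb P(R_T\ge k\sqrt T/128)\ge1/7$ for all $T\ge k^2$, under a prior that does not depend on $T$. The reverse Fatou lemma gives the required $\theta^*$. ∎

## 6 Conclusions

For any norm, the factor $\sqrt p$ in (1) is needed at only $\widetilde O(D)$ dyadic ranges of the horizon, and its total weight over those ranges is $\widetilde O(D)$. At all other horizons the regret is $O(D\sqrt T)$, the rate conjectured in [15]. Under Gaussian noise, the exceptions are unavoidable.

Some questions remain. Our bounds on the exceptional terms match the lower bounds only up to powers of $\log p$. The proof uses both the Euclidean decision set and the known length of $\theta^*$, so it does not cover the general decision sets of [16]. We have also not analyzed the cost of approximating the Gaussian expectations in Algorithm 2.

## A Definitions and Properties

We use the following published results.

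**Fact 1 (Gaussian concentration [26])** If $F:\mathbb R^p\to\mathbb R$ is $b$-Lipschitz, then $\operatorname{Var}F(g)\le b^2$, and $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2b^2/2}$ for all $t$.

**Fact 2 (Sudakov minoration [25])** If the points of a finite set $A$ are at pairwise distance at least $\nu$, then $\log|A|\le Cw^2(A)/\nu^2$. Also, every bounded set satisfies $\operatorname{diam}(A)\le\sqrt{2\pi}\,w(A)$, as one sees by computing the width of two points.

**Fact 3 (Pisier's $K$-convexity inequality [22, Chapter 2])** Let $\|\cdot\|_U$ be a norm on $\mathbb R^p$, let $F:\mathbb R^p\to\mathbb R^p$ be square integrable under the Gaussian measure, and let $A=\mathbb E[F(g)g^\top]$. Then

$$\big(\mathbb E\|Ag\|_U^2\big)^{1/2}\le C\log(ep)\big(\mathbb E\|F(g)\|_U^2\big)^{1/2}.$$

The inequality extends to seminorms by adding a vanishing multiple of the Euclidean norm.

**Fact 4 (Generic chaining [25, Theorems 2.2.27 and 2.4.1])** Suppose that $\mathbb Ee^{\langle u,\xi\rangle}\le e^{b^2\|u\|^2/2}$ for all $u$. For every bounded set $A$ and every $t\ge1$, with probability at least $1-e^{-t}$,

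$$\sup_{u,u'\in A}\langle\xi,u-u'\rangle\le Cb\big(w(A)+\operatorname{diam}(A)\sqrt t\big).$$
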